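\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Super-Universality and the Exact Convex Complexity\\ of Simple Trust-Region Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirotenko recently showed that the basic trust-region method and its variant UniCAT minimize a convex function with $\nu$-H\"older Hessian in $\cO(\varepsilon^{-1/(1+\nu)})$ iterations, which is $\cO(\varepsilon^{-1/2})$ at best. We improve this result without changing either algorithm. First, we prove that both methods adapt to the regularity of the third derivative, which they never evaluate. If the derivative of order $\ell\in\{2,3\}$ is $\nu$-H\"older and $q=\ell+\nu$, they need $\cO(\varepsilon^{-1/(q-1)})$ iterations. In particular, $\cO(\varepsilon^{-1/3})$ iterations suffice for every convex $C^4$ function with bounded sublevel sets, and quartic growth already gives linear convergence. For the basic method, the result holds in any norm, with a nonsmooth convex term, and with steps that achieve only a fixed fraction of the optimal model decrease. In the maximum norm it matches the oracle lower bound for methods of arbitrary order, up to logarithms. Second, we show that for the standard radius update in Euclidean space the exponent is exact for every $q\in[2,4]$, and that it remains $1/3$ when all higher derivatives are bounded. The latter example is built from a convex quartic on which regularized Newton steps cycle.
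\end{abstract}

\section{Introduction}

This paper concerns convex problems
\begin{equation}
 \min_{x\in E}\ \varphi(x):=f(x)+h(x) \tag{P}\label{eq:P}
\end{equation}
on a finite-dimensional real normed space $(E,\|\cdot\|)$. Here $f:E\to\R$ is convex and twice continuously differentiable, and $h$ is proper, closed and convex. We write
\[
 X_\star:=\arg\min\varphi\neq\emptyset,\qquad \varphi_\star:=\min\varphi .
\]
The classical setting for trust-region methods \cite{CGT00} is a Euclidean norm and $h=0$, and our main results are new already there.

We say that $f$ has \emph{smoothness order} $q=\ell+\nu$ if $\nabla^\ell f$ is $\nu$-H\"older continuous. Following \cite{DMN24}, we call a method \emph{super-universal} if it finds an $\varepsilon$-approximate minimizer in
\[
 \cO\bigl(\varepsilon^{-1/(q-1)}\bigr)
\]
iterations for every $q\in[2,4]$, using derivatives of order at most two and knowing neither $q$ nor the H\"older constant. Convex universality in the sense of \cite{Sir26} is the same property on the range $q\in[2,3]$.

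We show that the classical ratio test makes a trust-region method super-universal, and that its adaptivity ends at $q=4$. For the standard radius update, the worst-case exponent at smoothness order $q\geq2$ is therefore
\[
 \frac{1}{\min\{q,4\}-1},
\]
where for $q>4$ the derivatives of intermediate order are assumed bounded as well.

\paragraph{Related literature}
Our starting point is the work of Sirotenko \cite{Sir26}. It proves convex universality for the basic inexact trust-region method and for UniCAT, a variant with the acceptance ratio of Hamad and Hinder \cite{HH22,HH24}. It also proves local Newton rates for both methods and optimal nonconvex complexity for UniCAT. Its convex analysis, inspired by \cite{CGT12}, combines a model decrease in terms of the function gap with a lower bound on the radii. We keep this architecture. Higher-order adaptivity and proximal variants are named there as directions for future work.

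Earlier, the bound $\cO(\varepsilon^{-1/2})$ was obtained for $q=3$ by a trust-region method with a regularized model and gradient-dependent radii \cite{JHZ23}, and accelerated versions with known constants followed \cite{JZJY25}. Other recent analyses of ratio-test methods address generalized gradient smoothness \cite{DHKO26} and the cost of adaptivity on nonconvex problems \cite{JMJT26}. With a fixed radius tuned to the objective, trust-region Newton methods converge linearly when the Hessian is multiplicatively stable \cite{CMTV17,KSJ18}. Karimireddy, Stich and Jaggi \cite{KSJ18} ask for a justified adaptive choice of this radius.

That second-order methods can profit from third-order smoothness is a discovery of Nesterov \cite{Nes21a,Nes21b}. It rests on an inequality for the third derivative of a convex function, which we use in Lemma~\ref{lem:taylor}. Doikov, Mishchenko and Nesterov \cite{DMN24} applied it to prove super-universality of a gradient-regularized Newton method in Euclidean space, with faster rates under uniform convexity. Theirs is the closest result outside the trust-region literature; see also \cite{Doi25} for quasi-self-concordant objectives.

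In Euclidean space, accelerated methods attain the optimal orders $\varepsilon^{-2/7}$ for $q=3$ and $\varepsilon^{-1/5}$ for $q=4$; see \cite{CHJJS22,Dor26}. In the maximum norm, no polynomial acceleration is possible. Extending \cite{GN15}, Contreras, Guzm\'an and Mart\'inez-Rubio \cite{CGM25} identify $\varepsilon^{-1/(q-1)}$ as the optimal order there, up to logarithms, and attain it with an oracle of order $\ell$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Orders $q$ & Best bound & Norm & Term $h$\\
\midrule
Universal trust region \cite{JHZ23} & $3$ & $\cO(\varepsilon^{-1/2})$ & Euclidean & no\\
Basic trust region and UniCAT \cite{Sir26} & $[2,3]$ & $\cO(\varepsilon^{-1/2})$ & Euclidean & no\\
Gradient-regularized Newton \cite{DMN24} & $[2,4]$ & $\cO(\varepsilon^{-1/3})$ & Euclidean & yes\\
\midrule
Basic trust region, this work & $[2,4]$ & $\cO(\varepsilon^{-1/3})$, sharp & any & yes\\
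UniCAT, this work & $[2,4]$ & $\cO(\varepsilon^{-1/3})$, sharp & Euclidean & no\\
\bottomrule
\end{tabular}
\caption{Convex guarantees for some non-accelerated second-order methods. Each attains $\cO(\varepsilon^{-1/(q-1)})$ on the stated range. Sharpness is meant in the sense of Theorem~\ref{thm:lower}.}
\label{tab:comparison}
\end{table}

\paragraph{Literature gap}
We know of no bound better than $\cO(\varepsilon^{-1/2})$ for a classical ratio-test method on general smooth convex functions. The argument of \cite{Sir26} cannot give one, because it compares the absolute Taylor error with the model decrease, and this error is in general cubic in the step however smooth $f$ is. It has thus remained open how much smoothness these methods exploit.

\paragraph{Contributions}
First, Theorem~\ref{thm:main} shows that both methods of \cite{Sir26} are super-universal. The leading term is $(LD^q/\varepsilon)^{1/(q-1)}$, where $L$ is the H\"older constant and $D$ bounds the distance to $X_\star$ on the initial sublevel set. The theorem also gives faster rates under a H\"olderian error bound, with no need for uniform convexity. The reason is that the predicted decrease always dominates the curvature of the model along the step. The ratio test therefore tolerates a Taylor error proportional to that curvature, and convexity puts the cubic error into this form.

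Second, our analysis of the basic method uses no multipliers or inner products. It covers arbitrary norms and composite objectives, and it gives a linear rate with adaptive radii on quasi-self-concordant functions (Corollary~\ref{cor:qsc}). With box-shaped trust regions, the method is optimal up to logarithms for all $q\in[2,4]$ at once, although it uses neither third derivatives nor problem constants (Section~\ref{sec:max}).

Third, Theorem~\ref{thm:lower} gives matching Euclidean lower bounds in fixed dimension, including $\Omega(\varepsilon^{-1/3})$ under bounds on derivatives of all orders. Table~\ref{tab:comparison} summarizes the comparison.

\paragraph{Limitations}
In the Euclidean norm our bounds are exact for the algorithms considered, but accelerated methods are faster. Theorem~\ref{thm:lower} concerns the usual halving and doubling rule, and we do not claim it for every admissible choice of radii. We count iterations, not the work inside the subproblem solver. Finally, we do not improve the nonconvex results of \cite{Sir26}; for a different second-order method that exploits third-order smoothness in that regime, see \cite{HZ26}.

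\section{Algorithmic framework}

At an iterate $x_k\in\operatorname{dom}h$, let $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$ and $H_k[s]^2:=\langle H_ks,s\rangle$. The actual and predicted decreases of a step $s$ are
\[
 a_k(s):=\varphi(x_k)-\varphi(x_k+s),\qquad
 p_k(s):=-\langle g_k,s\rangle-\tfrac12H_k[s]^2+h(x_k)-h(x_k+s).
\]
For the radius $\Delta_k$ we put $p_k^\star:=\max_{\|s\|\le\Delta_k}p_k(s)$. Derivatives are measured in the operator norm of multilinear forms induced by $\|\cdot\|$. For a Euclidean norm and $h=0$, Algorithm~\ref{alg:tr} is the framework of \cite{Sir26}.

\begin{algorithm}[h]
\caption{Quadratic trust-region framework}\label{alg:tr}
\begin{algorithmic}[1]
\Require $x_0\in\operatorname{dom}h$, $\Delta_0>0$, $\vartheta\ge0$, $\kappa\in(0,1]$, $0<\eta_1\le\eta_2<1/(1+\vartheta/2)$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$.
\For{$k=0,1,2,\dots$}
\State Stop if $p_k^\star=0$. Otherwise find $s_k$ with $\|s_k\|\le\Delta_k$ and $p_k(s_k)\ge\kappa p_k^\star$.
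\State Compute
\[
 \rho_k:=\frac{a_k(s_k)}{p_k(s_k)+\frac\vartheta2\min\{\|g_k\|,\|\nabla f(x_k+s_k)\|\}\,\|s_k\|}.
\]
\State Set $x_{k+1}:=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}:=x_k$ otherwise.
\State Choose
\[
 \Delta_{k+1}\in\begin{cases}
 [\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1,\\
 [\gamma_2\Delta_k,\Delta_k],&\eta_1\le\rho_k<\eta_2,\\
 [\Delta_k,\gamma_3\Delta_k],&\rho_k\ge\eta_2.
 \end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Two variants.} All statements below refer to one of the following cases.
\begin{description}
\item[Variant I: basic inexact method.] Here $\vartheta=0$, while $\kappa$, the norm and $h$ are arbitrary.
\item[Variant II: UniCAT.] Here $\vartheta>0$, $\kappa=1$, the norm is Euclidean and $h=0$.
\end{description}
Iteration $k$ is \emph{successful} if $\rho_k\ge\eta_1$ and \emph{very successful} if $\rho_k\ge\eta_2$.

\begin{remark}[Inexact solves]
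Our $\kappa$ is $1/(1+\bar\tau)$ in the notation of \cite{Sir26}. In the classical setting with $H_k\succ0$, the truncated conjugate gradient method, run until it converges or reaches the boundary, achieves $\kappa=1/2$ by a theorem of Yuan \cite{Yua00}.
\end{remark}

\section{Assumptions and preliminaries}

\subsection{Standing assumptions}

Let $F_k:=\varphi(x_k)-\varphi_\star$, suppose that $F_0>0$, and define $k(\varepsilon):=\inf\{k:F_k\le\varepsilon\}$. The convexity requirements in \eqref{eq:P} are in force throughout.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $\ell\in\{2,3\}$, $\nu\in[0,1]$ and $L>0$, we have $f\in C^\ell$ and
\[
 \|\nabla^\ell f(x)-\nabla^\ell f(y)\|\le L\|x-y\|^\nu\qquad(x,y\in E).
\]
We write $q:=\ell+\nu$ and $\alpha:=1/(q-1)$.
\end{assumption}

\begin{assumption}[Distance to the solution set]\label{ass:dist}
For some $D>0$ and $\zeta\in[0,1]$,
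\[
 \dist(x,X_\star)\le D\Bigl(\frac{\varphi(x)-\varphi_\star}{F_0}\Bigr)^{\zeta}
 \qquad\text{whenever }\varphi_\star<\varphi(x)\le\varphi(x_0).
\]
\end{assumption}

The case $\zeta=0$ is the hypothesis of \cite{Sir26}. A positive $\zeta$ expresses growth of order $1/\zeta$ away from $X_\star$. If the assumption holds for some $\zeta$, it holds for every smaller one.

If $F_k>0$ and $x_\star\in X_\star$, convexity gives $p_k(t(x_\star-x_k))\ge tF_k-\cO(t^2)$ as $t\downarrow0$, so $p_k^\star>0$. Thus the algorithm stops only at a minimizer, $\rho_k$ is well defined, and $(F_k)$ is nonincreasing. We only consider indices with $F_k>0$.

\subsection{Model approximation and trust-region subproblems}

Denote the Taylor remainder by
\[
 R_k(s):=f(x_k+s)-f(x_k)-\langle g_k,s\rangle-\tfrac12H_k[s]^2,
\]
so that $a_k(s)=p_k(s)-R_k(s)$. Inequality \eqref{eq:nesterov} below is due to Nesterov \cite{Nes21a}; see \cite{DMN24} for the H\"older version.

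\begin{lemma}[Relative model approximation]\label{lem:taylor}
Under Assumption~\ref{ass:smooth}, for all $s\in E$ and $t\ge1$,
\[
 \max\bigl\{|R_k(s)|,\ \|s\|\,\|\nabla R_k(s)\|\bigr\}\le\frac1tH_k[s]^2+2tL\|s\|^q .
\]
The H\"older condition is needed only on the ball of radius $t\|s\|$ around $x_k$.
\end{lemma}

\begin{proof}
For $\ell=2$, Taylor's formula bounds both quantities by $L\|s\|^q$. Let $\ell=3$ and $T:=\nabla^3f(x_k)$. For any $v$ with $\|v\|=\|s\|$, convexity and Taylor's formula give
\[
 0\le\nabla^2f(x_k\pm tv)[s]^2\le H_k[s]^2\pm tT[s,s,v]+Lt^{1+\nu}\|s\|^q .
\]
Since $t^\nu\le t$, it follows that
\begin{equation}\label{eq:nesterov}
 |T[s,s,v]|\le\frac1tH_k[s]^2+tL\|s\|^q .
\end{equation}
It remains to combine this with the Taylor estimates $|R_k(s)-\frac16T[s,s,s]|\le L\|s\|^q$ and $\|\nabla R_k(s)-\frac12T[s,s,\cdot]\|\le L\|s\|^{q-1}$.
\end{proof}

The next observation lets us absorb the curvature term in Lemma~\ref{lem:taylor}, even for inexact steps.

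\begin{lemma}[Halving a step]\label{lem:half}
If $x_k+s\in\operatorname{dom}h$, then
\begin{equation}\label{eq:half}
 p_k(s/2)\ge\tfrac12p_k(s)+\tfrac18H_k[s]^2 .
\end{equation}
In particular, $H_k[s_k]^2\le8p_k^\star$.
\end{lemma}

\begin{proof}
The quadratic part of $p_k$ satisfies \eqref{eq:half} with equality. The part involving $h$ is concave and vanishes at $0$. For the last claim, use $p_k(s_k)\ge0$ and $p_k(s_k/2)\le p_k^\star$.
\end{proof}

For a Euclidean norm and $h=0$ we also use the usual optimality conditions \cite[Chapter~7]{CGT00}. Since $H_k\succeq0$, a feasible $s$ maximizes $p_k$ if and only if
\begin{equation}\label{eq:kkt}
 (H_k+\lambda I)s=-g_k,\qquad\lambda(\Delta_k-\|s\|)=0
\end{equation}
for some multiplier $\lambda\ge0$. If $\lambda>0$, the maximizer is unique.

\subsection{Counting iterations}

Let $S_K$ be the number of successful iterations among $0,\dots,K-1$. The radius update gives $\Delta_K\le\Delta_0\gamma_3^{S_K}\gamma_2^{K-S_K}$. Taking logarithms yields the standard bound \cite[Lemma~2.3.1]{CGT22}
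\begin{equation}\label{eq:count}
 K\le c_\gamma S_K+\frac{\log(\Delta_0/\Delta_K)}{|\log\gamma_2|},
 \qquad c_\gamma:=1+\frac{\log\gamma_3}{|\log\gamma_2|}.
\end{equation}

\section{A super-universal complexity mechanism}

This section makes no H\"older assumption. It derives a complexity bound from a single condition on the model error
\[
 \mathcal E_k(s):=|R_k(s)|+\frac\vartheta2\|s\|\,\|\nabla R_k(s)\| .
\]
We use two constants that depend only on the parameters of the algorithm:
\[
 \omega:=1-\eta_2\Bigl(1+\frac\vartheta2\Bigr)\in(0,1),\qquad\sigma:=\frac{\kappa\omega}{12}.
\]
Let $d\ge\dist(x_k,X_\star)$ and $0<r\le d$. We call the model at $x_k$ \emph{relatively accurate for $(r,d)$} if
\begin{equation}\label{eq:RA}
 \mathcal E_k(s)\le\sigma\Bigl(H_k[s]^2+\frac{F_k}{d}\|s\|\Bigr)\qquad\text{for all }\|s\|\le r. \tag{RA}
\end{equation}

\subsection{A model decrease property}

The function-gap estimate of \cite{Sir26} remains valid, up to a constant, under this weaker notion of accuracy.

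\begin{lemma}[Model decrease]\label{lem:decrease}
If \eqref{eq:RA} holds, then $\displaystyle p_k^\star\ge\frac{F_k}{4d}\min\{\Delta_k,r\}$.
\end{lemma}

\begin{proof}
Let $x_\star$ be a point of $X_\star$ nearest to $x_k$. Put $\delta:=\min\{\Delta_k,r\}$ and $s:=(\delta/d)(x_\star-x_k)$. Then $\|s\|\le\delta$, and $a_k(s)\ge\delta F_k/d$ by convexity, because $\delta\le d$. By \eqref{eq:RA},
\[
 p_k(s)=a_k(s)+R_k(s)\ge(1-\sigma)\frac{\delta F_k}{d}-\sigma H_k[s]^2 .
\]
The right-hand side may be negative, so we pass to $s/2$. From \eqref{eq:half} and $\sigma\le1/12$,
\[
 p_k^\star\ge p_k(s/2)\ge\frac{1-\sigma}{2}\,\frac{\delta F_k}{d}+\Bigl(\frac18-\frac\sigma2\Bigr)H_k[s]^2\ge\frac{\delta F_k}{4d}.\qedhere
\]
\end{proof}

\subsection{The abstract complexity theorem}

\begin{theorem}[Complexity from relative accuracy]\label{thm:abstract}
Let $D>0$ and let $r,d,Q$ be positive functions on $(0,F_0]$, with $r$ nondecreasing, $Q$ nonincreasing, $r\le d\le D$ and $d/r\le Q$. Suppose that, for every $k$, we have $\dist(x_k,X_\star)\le d(F_k)$ and the model at $x_k$ is relatively accurate for $(r(F_k),d(F_k))$. Then, for $0<\varepsilon<F_0$,
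\[
 k(\varepsilon)\le1+\frac{4c_\gamma}{\eta_1\kappa}\int_\varepsilon^{F_0}\Bigl(\frac{D}{\Delta_0}+\frac{Q(F)}{\gamma_1}\Bigr)\frac{\mathrm dF}{F}
 +\frac1{|\log\gamma_2|}\log_+\frac{\Delta_0}{\gamma_1r(\varepsilon)},
\]
where $\log_+:=\max\{0,\log\}$.
\end{theorem}

Two lemmas prepare the proof.

\begin{lemma}[Small radii are very successful]\label{lem:success}
If \eqref{eq:RA} holds and $\Delta_k\le r$, then $\rho_k\ge\eta_2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:half} gives $H_k[s_k]^2\le8p_k^\star$, and Lemma~\ref{lem:decrease} gives $F_k\|s_k\|/d\le4p_k^\star$. Hence
\begin{equation}\label{eq:error}
 \mathcal E_k(s_k)\le12\sigma p_k^\star=\omega\kappa p_k^\star\le\omega p_k(s_k).
\end{equation}
We claim that the denominator of $\rho_k$ is at most
\[
 B:=\Bigl(1+\frac\vartheta2\Bigr)p_k(s_k)+\frac\vartheta2\|s_k\|\,\|\nabla R_k(s_k)\| .
\]
For Variant~I the two are equal. For Variant~II, \eqref{eq:kkt} gives $\nabla f(x_k+s_k)=-\lambda s_k+\nabla R_k(s_k)$ and $p_k(s_k)=\frac12H_k[s_k]^2+\lambda\|s_k\|^2\ge\lambda\|s_k\|^2$, which proves the claim. Finally, by \eqref{eq:error},
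\[
 a_k(s_k)-\eta_2B\ge\omega p_k(s_k)-\mathcal E_k(s_k)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}[Lower bound on the radii]\label{lem:radius}
In the setting of Theorem~\ref{thm:abstract}, $\Delta_k\ge\min\{\Delta_0,\gamma_1r(F_k)\}$ for all $k$.
\end{lemma}

\begin{proof}
The bound holds for $k=0$. If $\Delta_k\le r(F_k)$, then $\Delta_{k+1}\ge\Delta_k$ by Lemma~\ref{lem:success}. Otherwise $\Delta_{k+1}\ge\gamma_1\Delta_k>\gamma_1r(F_k)$. Since $r(F_{k+1})\le r(F_k)$, the bound passes from $k$ to $k+1$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
The function $N(F):=\frac{4}{\eta_1\kappa}\bigl(D/\Delta_0+Q(F)/\gamma_1\bigr)$ is nonincreasing. Let $K$ be any index with $F_K>\varepsilon$. For a successful $k<K$, Lemmas~\ref{lem:decrease} and~\ref{lem:radius} give
\[
 F_k-F_{k+1}\ge\eta_1\kappa p_k^\star\ge\frac{\eta_1\kappa F_k}{4d(F_k)}\min\{\Delta_0,\gamma_1r(F_k)\}\ge\frac{F_k}{N(F_k)}.
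\]
Therefore $\int_{F_{k+1}}^{F_k}N(F)\,\mathrm dF/F\ge1$. Summing over these $k$ yields $S_K\le\int_\varepsilon^{F_0}N(F)\,\mathrm dF/F$. Moreover, $\Delta_K\ge\min\{\Delta_0,\gamma_1r(\varepsilon)\}$. Inserting both estimates into \eqref{eq:count} bounds every such $K$. Thus $k(\varepsilon)$ is finite, and the choice $K=k(\varepsilon)-1$ gives the assertion.
\end{proof}

\section{Analysis of the basic method and of UniCAT}

\subsection{Super-universal complexity}

We now combine Theorem~\ref{thm:abstract} with Lemma~\ref{lem:taylor} to obtain our main upper bound.

\begin{theorem}[Super-universality of Variants I and II]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:dist} hold with $\zeta\le1/q$, and put $\beta:=(1-q\zeta)/(q-1)$. There is a constant $C$, depending only on $\kappa,\vartheta,\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3$, such that for $0<\varepsilon\le F_0/2$,
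\begin{equation}\label{eq:main}
 k(\varepsilon)\le C\left[\Bigl(\frac{LD^q}{F_0}\Bigr)^{\frac1{q-1}}\frac{(F_0/\varepsilon)^\beta-1}{\beta}
 +\Bigl(1+\frac D{\Delta_0}\Bigr)\log\frac{F_0}\varepsilon+\log_+\frac{\Delta_0}D\right].
\end{equation}
For $\beta=0$ the quotient is read as $\log(F_0/\varepsilon)$. For $\zeta=0$ the first term in the bracket is at most $3(LD^q/\varepsilon)^{1/(q-1)}$, so that
\[
 k(\varepsilon)=\cO\bigl(\varepsilon^{-1/(q-1)}\bigr)\qquad\text{for every }q\in[2,4].
\]
\end{theorem}

\begin{proof}
Put $t:=(1+\vartheta/2)/\sigma\ge1$ and $\hat L:=2t^2L$. Lemma~\ref{lem:taylor} gives
\[
 \mathcal E_k(s)\le\sigma\bigl(H_k[s]^2+\hat L\|s\|^q\bigr).
\]
Define
\[
 d(F):=D\Bigl(\frac F{F_0}\Bigr)^{\zeta},\qquad
 r(F):=\min\Bigl\{d(F),\Bigl(\frac{F}{\hat L\,d(F)}\Bigr)^{\alpha}\Bigr\}.
\]
The function $r$ is nondecreasing. If $\|s\|\le r(F_k)$, then $\hat L\|s\|^{q-1}\le F_k/d(F_k)$, so \eqref{eq:RA} holds. Since $1+\alpha=q\alpha$,
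\[
 \frac{d(F)}{r(F)}\le1+\Bigl(\frac{\hat L\,d(F)^q}{F}\Bigr)^{\alpha}=1+A\Bigl(\frac{F_0}F\Bigr)^{\beta}=:Q(F),
 \qquad A:=\Bigl(\frac{\hat LD^q}{F_0}\Bigr)^{\alpha}.
\]
As $\beta\in[0,1]$, Theorem~\ref{thm:abstract} applies. Its two terms are controlled by
\begin{align*}
 \int_\varepsilon^{F_0}Q(F)\frac{\mathrm dF}F&=\log\frac{F_0}\varepsilon+A\,\frac{(F_0/\varepsilon)^\beta-1}{\beta},\\
 \log\frac{\Delta_0}{r(\varepsilon)}\le\log\frac{\Delta_0Q(\varepsilon)}{d(\varepsilon)}&\le\log\frac{\Delta_0}D+(\zeta+\beta)\log\frac{F_0}\varepsilon+A .
\end{align*}
Because $((F_0/\varepsilon)^\beta-1)/\beta\ge\log(F_0/\varepsilon)\ge\log2$, the additive constants and the last term $A$ can be absorbed. With $(2t^2)^\alpha\le2t^2$ this proves \eqref{eq:main}. For $\zeta=0$, use $\beta=\alpha\ge1/3$.
\end{proof}

The algorithm depends on none of $q$, $L$, $D$ and $\zeta$, so a single run satisfies \eqref{eq:main} for all admissible values at once. With $1/\zeta$ as the degree of uniform convexity, $\beta$ is the exponent found in \cite{DMN24} for gradient regularization. Here an error bound suffices, and $X_\star$ need not be a singleton.

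\begin{corollary}[Smooth convex functions]\label{cor:C4}
Suppose that $f\in C^4$ and that $\{\varphi\le\varphi(x_0)\}$ is bounded. Then both variants satisfy $k(\varepsilon)=\cO(\varepsilon^{-1/3})$. If also $\varphi(x)-\varphi_\star\ge c\,\dist(x,X_\star)^4$ on this set for some $c>0$, then $k(\varepsilon)=\cO(\log(1/\varepsilon))$.
\end{corollary}

\begin{proof}
The preceding proof uses Lemma~\ref{lem:taylor} only for $\|s\|\le D$. It therefore needs the H\"older condition only within distance $tD$ of the sublevel set, where $\nabla^3f$ is Lipschitz. Take $q=4$, with $\zeta=0$ and $\zeta=1/4$, respectively.
\end{proof}

\subsection{Quasi-self-concordant objectives}

The same mechanism covers the condition introduced by Bach \cite{Bac10} for logistic regression. It yields a linear rate of the kind proved in \cite{CMTV17,KSJ18}, with the radius found by the ratio test.

\begin{corollary}[Linear rate with adaptive radii]\label{cor:qsc}
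Let Assumption~\ref{ass:dist} hold with $\zeta=0$. Suppose that $f\in C^3$ and that, for some $M>0$, $|\nabla^3f(x)[s,s,s]|\le M\|s\|\,\nabla^2f(x)[s]^2$ for all $x,s$. Then, for $0<\varepsilon\le F_0/2$, Variant~I satisfies
\[
 k(\varepsilon)\le C\Bigl[\Bigl(1+MD+\frac D{\Delta_0}\Bigr)\log\frac{F_0}\varepsilon+\log_+\frac{\Delta_0}D\Bigr],
\]
with $C$ depending only on the parameters listed in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The function $b(t):=\nabla^2f(x_k+ts)[s]^2$ satisfies $|b'|\le M\|s\|b$. By Gronwall's inequality, $|b(t)-b(0)|\le(e^{M\|s\|}-1)b(0)$ on $[0,1]$. Thus $|R_k(s)|\le M\|s\|H_k[s]^2$ whenever $M\|s\|\le1$. Apply Theorem~\ref{thm:abstract} with the constant functions $d=D$, $r=\min\{D,\sigma/M\}$ and $Q=1+MD/\sigma$, and note that $\log(\Delta_0/r)\le\log(\Delta_0/D)+Q$.
\end{proof}

\subsection{Near-optimality in the maximum norm}\label{sec:max}

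Equip $\R^N$ with the maximum norm and let $h$ be the indicator function of $[-1,1]^N$. The subproblems are then convex quadratic programs over boxes. With $\Delta_0=1$ and $D=2$, Theorem~\ref{thm:main} bounds the number of iterations of Variant~I by
\[
 \cO\bigl((L/\varepsilon)^{1/(q-1)}+\log(F_0/\varepsilon)\bigr),
\]
independently of $N$. The leading term cannot be improved by more than a logarithmic factor, even with derivatives of all available orders. This lower bound is known \cite{GN15,CGM25}. For completeness we give a short proof of the deterministic version, using the standard resisting oracle.

\begin{proposition}[Oracle lower bound; cf.\ \cite{GN15,CGM25}]\label{prop:oracle}
Fix $\ell,\nu,L$ as in Assumption~\ref{ass:smooth}, and let $N\ge2$. Consider a deterministic method whose oracle answers depend only on the germ of $f$ at the query point. There is a convex $f$ on $(\R^N,\|\cdot\|_\infty)$ that satisfies Assumption~\ref{ass:smooth} and whose values at the first $N$ query points exceed $\min_{[-1,1]^N}f$ by at least $cL(N\log N)^{-(q-1)}$. Here $c>0$ is absolute.
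\end{proposition}

\begin{proof}
Let $m:=5+\log N$. For $z\in\R^N$ and $u\in\R$, put $y_i:=(1+(z_i-u)/m)_+$ and $\Theta(z,u):=\sum_iy_i^m$. Define $\Phi(z)$ by $\Theta(z,\Phi(z))=1$. Its epigraph is $\{\Theta\le1\}$, so $\Phi$ is convex. We have $\max_iz_i\le\Phi(z)\le\max_iz_i+m$, and any term with $z_j<\max_iz_i-m$ vanishes near $z$.

On $\{\Theta=1\}$ we have $-\partial_u\Theta=\sum_iy_i^{m-1}\ge1$. For $j\le4$, H\"older's inequality gives
\[
 \|\nabla^j\Theta\|\le2^j\sum_iy_i^{m-j}\le2^jN^{j/m}\le(2e)^j .
\]
Implicit differentiation now bounds the first four derivatives of $\Phi$ by an absolute constant.

Let $\delta:=1/(4N)$. For a permutation $\pi$ and signs $\epsilon_i$, set
\[
 z_i(x):=\epsilon_ix_{\pi(i)}-2i\delta,\qquad f(x):=\frac\delta m\Phi\Bigl(\frac m\delta z(x)\Bigr).
\]
At the $i$th query $x^i$, let $\pi(i)$ be an unused coordinate on which $|x^i|$ is largest, and let $\epsilon_i$ be the sign of that entry. Whatever the later choices, $z_j(x^i)\le z_i(x^i)-2\delta$ for $j>i$, so the germ of $f$ at $x^i$ is already determined. Moreover, $f(x^i)\ge z_i(x^i)\ge-1/2$, while $f\le-1$ at the vertex with $x_{\pi(i)}=-\epsilon_i$. Finally, $\|\nabla^jf\|=\cO((m/\delta)^{j-1})$ for $1\le j\le4$. By interpolation, the H\"older constant of $\nabla^\ell f$ is $\cO((m/\delta)^{q-1})$. Multiplying $f$ by a suitable constant completes the proof.
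\end{proof}

\section{Sharpness in the Euclidean norm}

Proposition~\ref{prop:oracle} says nothing about Euclidean trust regions, where faster algorithms exist, or about smoothness beyond $q=4$. We treat both for the standard rule
\begin{equation}\label{eq:rule}
 \Delta_{k+1}=\begin{cases}\Delta_k/2,&\rho_k<\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<\eta_2,\\ 2\Delta_k,&\rho_k\ge\eta_2.\end{cases}
\end{equation}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Consider either variant with the Euclidean norm, $h=0$, exact subproblem solves and the rule \eqref{eq:rule}. Fix $\Delta_0$, $\vartheta$ and $\eta_1<\eta_2$. The constants $c,C,C_j>0$ below do not depend on $\varepsilon$.
\begin{itemize}
\item[(i)] Fix $\ell\in\{2,3\}$ and $\nu\in[0,1]$. For every small $\varepsilon>0$ there are a convex $f\in C^\infty(\R^2)$ and a point $x_0$ that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:dist} with $\zeta=0$ and $L,D\le C$, and for which $k(\varepsilon)\ge c\,\varepsilon^{-1/(q-1)}$.
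\item[(ii)] Let $\eta_1<3/4$. There is an absolute integer $n$ such that, for every small $\varepsilon>0$, there are a convex $f\in C^\infty(\R^{n+2})$ and a point $x_0$ with $k(\varepsilon)\ge c\,\varepsilon^{-1/3}$. The initial sublevel set lies in the ball of radius $C$ about the origin. The bound $\|\nabla^jf\|\le C_j$ holds on this ball for $j\le3$, and on the whole space for every $j\ge4$.
\end{itemize}
\end{theorem}

In both examples one coordinate descends a gentle slope while the others follow a periodic orbit. The orbit adds to the predicted decrease but not to the actual one. This holds the ratio at $\eta_1$, so the radius never grows. For (i), the orbit is the familiar zigzag of steepest descent across a smoothed kink. For (ii), rescaling a kink would blow up the derivatives of order five and higher, so we need a periodic orbit of a quartic polynomial.

\subsection{A periodic orbit on a convex quartic}

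In this subsection indices are taken modulo $n$, the standard basis of $\R^n$ is $e_0,\dots,e_{n-1}$, and $\one$ is the vector of ones.

\begin{lemma}[Regularized Newton steps can cycle]\label{lem:cycle}
There are an integer $n$, a number $b>0$ and a convex, positive definite quartic form $\Psi$ on $\R^n$, invariant under cyclic shifts, such that $\psi:=\Psi-b\langle\one,\cdot\rangle$ satisfies
\begin{equation}\label{eq:cycle}
 \bigl(\nabla^2\psi(e_k)+I\bigr)(e_{k+1}-e_k)=-\nabla\psi(e_k)\qquad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu:=2/3$. For $t\in\R^n$, the form
\[
 \Psi_t(y):=\frac1{12}\sum_j\Bigl(\sum_lt_{j+l}\,y_l\Bigr)^4
\]
is convex and shift invariant. Direct differentiation shows that $G(t):=\nabla\Psi_t(e_0)+\nabla^2\Psi_t(e_0)(e_1-e_0)$ has the entries
\begin{equation}\label{eq:G}
 G(t)_l=\sum_ju_j(t)\,t_{j+l},\qquad u_j(t):=t_j^2\,(t_{j+1}-\mu t_j).
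\end{equation}

\emph{Step 1: building blocks.} Let $\tau_j:=\mu^j$ for $0\le j<n$, with $n$ large. For each $k$ we choose $t^k$ close to $\tau$ such that $u(t^k)$ is nearly a positive multiple of $e_k$. Note that $u_j(t)=0$ if $t_j=0$ or $t_{j+1}=\mu t_j$.
\begin{itemize}
\item For $0\le k\le n/2$, let $t^k_j:=\mu^j$ for $0\le j\le k$ and $t^k_j:=(1+n^{-2})\mu^j$ for $k<j<n$. The only nonzero entries of $u(t^k)$ are $u_k=n^{-2}\mu^{3k+1}$ and $u_{n-1}=\cO(\mu^{2n})$.
\item For $n/2<k\le n-2$, let $t^k_j:=\mu^j$ for $0\le j\le k-2$, let $t^k_k:=-n^{-2}$, and let the other entries be zero. The only nonzero entries of $u(t^k)$ are $u_k=\mu n^{-6}$ and $u_{k-2}=\cO(\mu^{3n/2})$.
\item For $k=n-1$, let $t^k:=\tau$. The only nonzero entry of $u(t^k)$ is $u_{n-1}=\mu^{2n-2}(1-\mu^n)$.
\end{itemize}
In each case $u_k(t^k)>0$ and $\|t^k-\tau\|_\infty=\cO(n^{-2})$. The other nonzero entry of $u(t^k)$, if there is one, is exponentially small in $n$ relative to $u_k(t^k)$. These estimates are uniform in $k$.

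\emph{Step 2: a positive combination.} Let $A$ be the matrix with columns $G(t^k)/u_k(t^k)$, and let $A^0_{lk}:=\tau_{k+l}$. By \eqref{eq:G} and Step~1, $A_{lk}=A^0_{lk}+\cO(n^{-2})$. Hence $\|A-A^0\|_{\infty\to\infty}=\cO(1/n)$. The difference $\tau_j-\mu\tau_{j-1}$ equals $1-\mu^n$ for $j\equiv0$ and vanishes otherwise, so
\[
 (A^0v)_l-\mu(A^0v)_{l-1}=(1-\mu^n)v_{-l}\qquad(v\in\R^n).
\]
Thus $A^0$ is invertible, $\|(A^0)^{-1}\|_{\infty\to\infty}\le2$ for large $n$, and $(A^0)^{-1}\one=\one/(3(1-\mu^n))$. It follows that $A$ is invertible for large $n$ and that every entry of $A^{-1}\one$ is $1/3+\cO(1/n)$. Fix $n$ so that these entries are positive. For sufficiently large $b$, the vector
\[
 v:=A^{-1}\bigl(b\one-(e_1-e_0)\bigr)
\]
then has positive entries. Define $\Psi:=\sum_kv_k\Psi_{t^k}/u_k(t^k)$. This form is convex and shift invariant. It is positive definite because $\Psi_\tau(y)=\frac1{12}\|A^0y\|_4^4$ is. By construction,
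\[
 \nabla\Psi(e_0)+\nabla^2\Psi(e_0)(e_1-e_0)=Av=b\one-(e_1-e_0).
\]
This is \eqref{eq:cycle} for $k=0$, and shift invariance gives the other cases.
\end{proof}

\subsection{Construction of the slow instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V$ be the convolution of $|\cdot|$ with an even mollifier supported in $[-1,1]$. It is smooth and convex, $V(a)\ge|a|$, and $V(a)=|a|$ for $|a|\ge1$. In part (ii) set $q:=4$. For small $w>0$, both instances have the form
\begin{equation}\label{eq:instance}
 f(a,v)=\xi w^{q-1}V(a)+w^qW(v/w),\qquad x_0=(\Delta_0+3,\ wv_0).
\end{equation}
The number $\xi>0$, the convex function $W$ and the point $v_0$ will not depend on $w$.

The algorithm is unaffected if we divide points and radii by $w$ and function values by $w^q$. In these \emph{scaled variables}, and on the region where the original first coordinate is at least $1$, the objective is $\xi a+W(v)$. We will find a scaled radius $\Delta'$, independent of $w$, with two properties:
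\begin{itemize}
\item[(a)] at the starting point, the radii $2^i\Delta'$ with $i\ge1$ are rejected;
\item[(b)] once the radius equals $\Delta'$, all later radii are at most $2\Delta'$, and each step lowers the scaled coordinate $a$ by at most $\xi$.
\end{itemize}
Both are required only while the trial points stay in the region just described.

These properties imply the iteration bounds. Take $w=2^{-m}\Delta_0/\Delta'$ with an integer $m\ge1$. By induction, for $k\le1/(\xi w)$ the original radius is at most $\Delta_0$ and the first coordinate of $x_k$ is at least $\Delta_0+2$. In particular, the trial points do stay in the region. Since \eqref{eq:instance} is separable and $\min V\le1$, we have $F_k\ge\xi w^{q-1}$ for these $k$. Choosing the largest $m$ with $\xi w^{q-1}>\varepsilon$ gives
\[
 k(\varepsilon)\ge\frac1{\xi w}\ge c\,\varepsilon^{-1/(q-1)}.
\]

\medskip\noindent\emph{Part (i).}
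Take $W=V$, $v_0=1$ and $\Delta'=2\sqrt{1+\xi^2}$. At $v=\pm1$, the scaled gradient is $(\xi,\pm1)$ and the Hessian vanishes. For the radius $t\Delta'$ with $t\ge1$, the step is $-2t(\xi,\pm1)$. Its predicted decrease is $2t(1+\xi^2)$, its actual decrease is $2t\xi^2-2(t-1)$, and the gradient norm is the same at both ends. The ratio is therefore
\[
 \frac{\xi^2-1+1/t}{(1+\vartheta/2)(1+\xi^2)}.
\]
Since $\eta_1(1+\vartheta/2)<1$, we can choose $\xi$ so that this equals $\eta_1$ at $t=1$. All larger radii are then rejected. The radius $\Delta'$ is accepted and kept, and the step maps $v$ to $-v$. This proves (a) and (b).

The $\nu$-H\"older constant of the $\ell$th derivative of $w^qV(\cdot/w)$ is finite and independent of $w$, so $L\le C$. The sublevel sets are uniformly bounded, because $f\ge w^{q-1}(\xi|a|+|v|)$ and $f(x_0)=\cO(w^{q-1})$.

\medskip\noindent\emph{Part (ii).}
Let $\psi$ be as in Lemma~\ref{lem:cycle}. Write $v=(y,z)\in\R^n\times\R$ and put
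\[
 W(y,z):=\psi(y)+\chi(z),\qquad\chi(z):=\lambda\Bigl(\frac{z^4}{4\bar z^2}-\bar zz\Bigr),
\]
with $\lambda\ge1$ and $\bar z>0$ chosen below. The function $\chi$ is minimized at $\bar z$. Its only purpose is to force the initial rejections.

\emph{Step 1: the periodic regime.} At a point $(a,e_k,\bar z)$ with radius $\hat\Delta:=\sqrt{\xi^2+2}$, the step $(-\xi,e_{k+1}-e_k,0)$ satisfies \eqref{eq:kkt} with multiplier $1$, by \eqref{eq:cycle}. It is thus the unique trust-region step. By shift invariance, the quantities $\psi(e_k)$,
\[
 \Gamma:=\|\nabla\psi(e_k)\|\qquad\text{and}\qquad P:=2+\tfrac12\nabla^2\psi(e_k)[e_{k+1}-e_k]^2
\]
do not depend on $k$. The ratio of the step is
\[
 \frac{\xi^2}{\xi^2+P+\frac\vartheta2\sqrt{(\xi^2+\Gamma^2)(\xi^2+2)}}.
\]
It vanishes at $\xi=0$ and tends to $1/(1+\vartheta/2)>\eta_1$ as $\xi\to\infty$. Fix $\xi>0$ for which it equals $\eta_1$. Then the step is accepted, the radius is kept, and the situation repeats at $(a-\xi,e_{k+1},\bar z)$.

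\emph{Step 2: entering the orbit.} Let $\Delta'\in\{\hat\Delta/2,\hat\Delta\}$, to be selected shortly. Apply the implicit function theorem, with parameter $1/\lambda$, to
\[
 e_0-y+\lambda^{-1}\bigl(\nabla\psi(y)+\nabla^2\psi(y)(e_0-y)\bigr)=0 .
\]
For large $\lambda$ it gives a solution $y_0=e_0+\cO(1/\lambda)$. Set $v_0:=(y_0,0)$ and
\[
 \bar z:=\bigl(\Delta'^2-\xi^2/\lambda^2-\|e_0-y_0\|^2\bigr)^{1/2},
\]
so that $\bar z\le\Delta'$ and $\bar z\to\Delta'$ as $\lambda\to\infty$. We have $\chi'(0)=-\lambda\bar z$ and $\chi''(0)=0$. Hence, at the starting point, the step $(-\xi/\lambda,e_0-y_0,\bar z)$ satisfies \eqref{eq:kkt} for the radius $\Delta'$ with multiplier $\lambda$. It lands on the orbit of Step~1.

The coordinates $(a,y)$ contribute an amount $\pi_\lambda$ to its predicted decrease, with $\xi^2/\lambda\le\pi_\lambda=\cO(1/\lambda)$, and $\pi_\lambda+\cO(\lambda^{-3})$ to its actual decrease. For large $\lambda$ the smaller gradient norm occurs at the trial point, and the ratio is
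\[
 \frac{\frac34\lambda\bar z^2+\pi_\lambda+\cO(\lambda^{-3})}{\lambda\bar z^2+\pi_\lambda+\frac\vartheta2\Delta'\sqrt{\xi^2+\Gamma^2}} .
\]
This tends to $3/4$, from above if $\vartheta=0$ and from below if $\vartheta>0$. For large $\lambda$ the step is therefore accepted, and whether it is very successful does not depend on the choice of $\Delta'$. If it is, take $\Delta'=\hat\Delta/2$, and otherwise take $\Delta'=\hat\Delta$. In either case the next radius is $\hat\Delta$. Together with Step~1 this proves (b).

\emph{Step 3: rejection of larger radii.} Let $\Gamma'$ bound $\|(\xi,\nabla\psi(y_0))\|$ for all large $\lambda$, and consider any radius $\Delta\ge2\Delta'$ at the starting point. The multiplier $\lambda'$ in \eqref{eq:kkt} is positive, because $\chi'(0)\neq0=\chi''(0)$. So the step has length $\Delta$. Its last entry is $s_z=\lambda\bar z/\lambda'$, and its remaining part has norm at most $\Gamma'/\lambda'$. For large $\lambda$, uniformly in $\Delta$, this implies $s_z\ge0.95\Delta\ge1.9\bar z$. By convexity in $(a,y)$, the actual decrease is at most
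\[
 \Gamma'\Delta+\lambda\bar zs_z\Bigl(1-\frac{s_z^3}{4\bar z^3}\Bigr)\le\Bigl(\Gamma'-\frac{\lambda\bar z}2\Bigr)\Delta ,
\]
which is negative for large $\lambda$. This proves (a). We fix one $\lambda$ large enough for Steps~2 and~3.

\emph{Step 4: uniform bounds.} In the original variables,
\[
 f(a,y,z)=\Psi(y)+\frac{\lambda z^4}{4\bar z^2}+w^3\bigl(\xi V(a)-b\langle\one,y\rangle-\lambda\bar zz\bigr).
\]
This is a fixed positive definite quartic form in $(y,z)$, plus $w^3$ times a fixed function whose derivatives of positive order are bounded. The derivative bounds follow. By Young's inequality,
\[
 f(a,y,z)\ge\xi w^3|a|+c'\|(y,z)\|^4-\cO(w^4)
\]
for some $c'>0$, while $f(x_0)=\cO(w^3)$. Hence the initial sublevel sets are bounded uniformly in $w\le1$.
\end{proof}

\section{Conclusion and outlook}

The ratio test compares the model error with a predicted decrease that already contains the curvature along the step. On convex problems this allows the basic trust-region method and UniCAT to exploit one more order of smoothness than their quadratic models suggest, which lowers the best general bound from $\cO(\varepsilon^{-1/2})$ to $\cO(\varepsilon^{-1/3})$. With the standard radius update, further smoothness does not improve the worst case. In the maximum norm, the basic method is within logarithms of the oracle complexity on the whole range $q\in[2,4]$.

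Some questions remain. The orbit in Lemma~\ref{lem:cycle} lives in a large fixed dimension, and we have not studied its stability. It would be useful to know whether random radii give a better exponent on very smooth functions. It is also natural to ask how many Hessian-vector products a Krylov solver spends over a whole run, and whether \eqref{eq:RA} leads to similar bounds for subsampled Hessians.

\end{document}
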